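# On Finite Complete Inference Systems for Conditional Independence: Optimality and Unavoidable Fallacies

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite inference systems that are complete, and hence unsound, for the conditional independence (CI) implication problem are studied. The system $\mathcal A$ of Niepert, Van Gucht, and Gyssens is of this kind. It is shown that (1) $\mathcal A$ cannot be improved, since every finite complete system that is sound for Markov chains derives all of its rules; (2) every finite complete system derives composition, intersection, or a third rule called free contraction; and (3) one explicit invalid rule on four variables is derivable in every finite complete system. The number four is optimal. Thus Studený's non-axiomatizability theorem persists when soundness is required for just one fixed probability measure. Finally, we classify the matroids that are compatible with a finite complete system of contextual rules, and we give a Bayesian network on ten nodes that is compatible with no finite complete system.

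## 1 Introduction

Reasoning with probabilistic models depends on knowing which conditional independence statements follow from which. This implication problem is undecidable for discrete measures (Li [4], Kühne and Yashfe [3]), and no finite inference system is both sound and complete for it (Studený [12]). A finite system must therefore err on one side. Sound systems, such as the semi-graphoid axioms, miss valid implications, but any one omission can be repaired by adding a rule. Niepert, Van Gucht, and Gyssens [8] chose the other side. Their system $\mathcal A$ derives every valid implication and some invalid ones, so whatever it fails to derive is certainly false. We ask whether errors of this second kind can be repaired too. Can $\mathcal A$ be replaced by a finite complete system that makes fewer errors? Is every invalid implication avoided by some finite complete system?

Both answers are negative. We show that (1) $\mathcal A$ is the weakest finite complete system that is sound for Markov chains, (2) every finite complete system derives one of three specific unsound rules, and (3) every finite complete system derives

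$$I(A,D|\emptyset)\wedge I(A,E|\emptyset)\wedge I(A,B|DE)\wedge I(A,DE|B)\;\to\; I(A,B|\emptyset).\tag{F}$$

This rule fails when $D$ and $E$ are independent fair bits and $A=B=D\oplus E$.

The closest earlier results are the non-axiomatizability theorems of Studený [12] and, for Gaussian measures, of Sullivant [15] and Šimeček [11]. They show that a finite complete system fails for some measure, which may depend on the system and grow with the size of its rules. Here one measure on four bits serves for all systems.

As in those papers and their predecessors in database theory (Sagiv and Walecka [10], Casanova, Fagin, and Papadimitriou [2]), we construct cyclic sets of statements that are closed under short inferences but not under implication. The new difficulty is that closure has to be verified with countermodels of fixed size. We achieve this with large conditioning sets, which always contain a variable that a short inference leaves unconstrained.

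## 2 CI Statements and Inference Systems

This section fixes what is meant by an inference system. We keep the notation of [8]. Thus $S$ is a finite set of variables, juxtaposition denotes union, and a CI statement $I(A,B|C)$ consists of pairwise disjoint subsets of $S$. It is *trivial* if $A$ or $B$ is empty. We write $\mathcal C\models\sigma$ if every discrete measure that satisfies $\mathcal C$ satisfies $\sigma$. A *structure* is a set of CI statements, and a measure is identified with the structure of the statements it satisfies.

**Definition 2.1.** A *rule* consists of finitely many antecedents and a consequent, all of them CI statements over a finite set of *letters*. An *instance* replaces the letters by pairwise disjoint, possibly empty, subsets of $S$. A *system* is a set of rules. It *derives* a rule if, in every instance of that rule, the consequent is derivable from the antecedents.

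$$
\begin{array}{ll}
I(A,\emptyset|C)&\textbf{Triviality}\\
I(A,B|C)\to I(B,A|C)&\textbf{Symmetry}\\
I(A,BD|C)\to I(A,D|C)&\textbf{Decomposition}\\
I(A,B|CD)\wedge I(A,D|C)\to I(A,BD|C)&\textbf{Contraction}\\
I(A,BD|C)\to I(A,B|CD)&\textbf{Weak union}\\[4pt]
I(A,B|C)\to I(A,B|CD)&\textbf{Strong union}\\
I(A,B|C)\wedge I(D,E|AC)\wedge I(D,E|BC)\to I(D,E|C)&\textbf{Strong contraction}\\[4pt]
I(A,B|\emptyset)\wedge I(A,D|\emptyset)\to I(A,BD|\emptyset)&\textbf{Composition}\\
I(A,B|D)\wedge I(A,D|B)\to I(A,BD|\emptyset)&\textbf{Intersection}\\
I(X,A|BCD)\wedge I(X,B|CE)\to I(X,A|CD)\wedge I(X,B|ACE)&\textbf{Free contraction}\\
I(A,B|CDD')\wedge I(A,B|CEE')\to I(A,B|CDE)&\textbf{Interpolation}
\end{array}
$$

*Figure 1: The rules used in this paper. Free contraction abbreviates two rules.*

The first five rules in Figure 1 are the *semi-graphoid* rules. System $\mathcal A$ consists of the first four, strong union, and strong contraction. Composition and intersection are classical (see Boege [1]) and are taken here with empty context. Free contraction allows the two antecedents of contraction to have unrelated contexts.

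**Definition 2.2.** A *model* of a system $\mathcal R$ is a structure closed under all instances of its rules. We also say that $\mathcal R$ is *sound for* that structure. The system is *complete* if, over every $S$, $\mathcal C\models\sigma$ implies that $\sigma$ is derivable from $\mathcal C$.

Every model of a complete system is closed under $\models$. In particular, it is a semi-graphoid.

For a measure with multi-information function $M$, put
$$\iota(A,B|C)=M(ABC)+M(C)-M(AC)-M(BC).$$
This number is nonnegative and vanishes exactly when $I(A,B|C)$ holds (Studený [14]). Expanding the definition shows that
$$\iota(x,y|Uz)-\iota(x,y|U)\ \text{ is symmetric in }x,y,z.\tag{1}$$

Let $T\subseteq S$ have at least two elements. In the measure $\kappa_T$, the variables of $T$ are copies of one fair bit. In the measure $\pi_T$, they are uniformly distributed bits with even sum. All other variables are constant. Then:

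- $\kappa_T$ violates $I(A,B|C)$ if and only if $T$ meets both $A$ and $B$, and $T\cap C=\emptyset$;
- $\pi_T$ violates $I(A,B|C)$ if and only if $T$ meets both $A$ and $B$, and $T\subseteq ABC$.

The first condition says that $S-T$ lies in the semi-lattice $\mathcal L(A,B|C)$ of [8]. The lattice-inclusion theorem of that paper can therefore be stated as follows.

**Theorem 2.3** (Niepert, Van Gucht, and Gyssens [8, Theorem 3.8]). *A statement $\sigma$ is derivable from $\mathcal C$ under $\mathcal A$ if and only if no $\kappa_T$ satisfies $\mathcal C$ and violates $\sigma$. In particular, $\mathcal A$ is complete.*

## 3 Model-Theoretic Framework

We now develop the two tools on which the later proofs rest. The first moves small models into large sets of variables. The second uses them to verify that a large structure is a model.

### 3.1 Placements of Models

**Definition 3.1.** Let $\mathcal N$ be a structure over $V$, and let $f$ be a partial map from $V$ to $S$. The *placement* of $\mathcal N$ by $f$ consists of the statements $I(A,B|C)$ over $S$ for which $I(f^{-1}A,f^{-1}B|f^{-1}C)\in\mathcal N$.

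For a measure, a placement merges some variables, discards others, and adds constants. When $V$ is given as a list, *placing $\mathcal N$ on* a list of distinct variables of $S$ refers to the evident injection.

**Lemma 3.2.** *Let $\mathcal R$ be a system.*

1. *Intersections and placements of models are models.*
2. *If $\mathcal R$ does not derive a rule, then some model over the letters of that rule contains its antecedents but not its consequent.*

*Proof.* The claim on intersections is immediate. The claim on placements holds because the preimage under $f$ of an instance is an instance. For (2), take an instance whose consequent is not derivable from its antecedents. The closure of these antecedents is a model. Place it by the map that sends each variable to the letter, if any, whose set contains it. ∎

### 3.2 Closure under Short Inferences

A statement $I(x,y|U)$ with single variables $x,y$ is *elementary*, and $xy$ is its *pair*. We identify it with $I(y,x|U)$. The *parts* of $I(A,B|C)$ are the statements $I(x,y|U)$ with $x\in A$, $y\in B$, and $C\subseteq U\subseteq ABC-xy$. A semi-graphoid contains a statement if and only if it contains all of its parts (Studený [14, Lemma 2.2]).

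**Definition 3.3.** Let $\mathcal E$ be a set of elementary statements. Let $\overline{\mathcal E}$ consist of the statements all of whose parts lie in $\mathcal E$, and put $\mathcal E(x,y)=\{U : I(x,y|U)\in\mathcal E\}$. The pair $xy$ is *separable* if $\mathcal E(x,y)\neq\emptyset$.

Given $\sigma_1,\dots,\sigma_k\in\overline{\mathcal E}$, a pair is *active* if it is the pair of a part of some $\sigma_i$. A *countermodel* for an elementary statement $\tau\notin\mathcal E$ is a model that omits $\tau$ and contains every member of $\mathcal E$ whose pair is active.

**Lemma 3.4.** *Let $\mathcal R$ be a complete system whose rules have at most $k$ antecedents. Suppose that, for all $\sigma_1,\dots,\sigma_k\in\overline{\mathcal E}$, every elementary $\tau\notin\mathcal E$ has a countermodel. Then $\overline{\mathcal E}$ is a model, and hence is closed under $\models$.*

*Proof.* Suppose that an instance has its antecedents in $\overline{\mathcal E}$, but its consequent has a part $\tau\notin\mathcal E$. A countermodel for $\tau$ contains all parts of the antecedents. It therefore contains the antecedents, the consequent, and $\tau$, a contradiction. ∎

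Two observations shorten the applications. First, if the pair $xy$ of $\tau$ is not separable, then $\kappa_{xy}$ is a countermodel, provided it is a model. Second, when a model is placed on a list, only active pairs inside the list need checking. Elementary statements on other pairs have trivial preimages.

From now on, $k\ge1$ bounds the number of antecedents in the finite system under discussion.

## 4 Markov Chains - Optimality of $\mathcal A$

In this section we characterize $\mathcal A$ among all finite complete systems.

For distinct variables $v_1,\dots,v_r$, let $\mu(v_1,\dots,v_r)$ be the structure of a stationary binary Markov chain with flip probability $1/4$, the other variables being constant. The elementary statements it omits are the $I(v_s,v_t|U)$, $s<t$, for which $U$ contains none of $v_{s+1},\dots,v_{t-1}$. We call these structures *Markov chains*. Note that $\mu(x,y)=\kappa_{xy}$.

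**Theorem 4.1.** *System $\mathcal A$ is sound for Markov chains. Every finite complete system that is sound for Markov chains derives all rules of $\mathcal A$.*

*Proof.* We start from the identity
$$
\begin{aligned}
&\iota(A,B|C)+\iota(A,B|CDE)+\iota(D,E|AC)+\iota(D,E|BC)\\
&\qquad=\iota(D,E|C)+\iota(D,E|ABC)+\iota(A,B|CD)+\iota(A,B|CE),
\end{aligned}
$$
which underlies Studený's rule in [8, Example 8.4]. By this identity, a structure closed under $\models$ and strong union is also closed under strong contraction. Markov chains satisfy strong union, so the first claim follows. For the second claim, it suffices to derive strong union.

Suppose that $\mathcal R$ is finite, complete, and sound for Markov chains, but does not derive strong union. By Lemma 3.2, some model $\mathcal N$ over $(a,b,c,d)$ contains $I(a,b|c)$ and omits $I(a,b|cd)$.

Let $n=2k+3$ and $S=\mathbb Z_n\cup\{c\}$. Define $\mathcal E$ by
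$$\mathcal E(i,i+1)=\bigl\{\{i+2,c\},\ \{i-1,i+2,c\}\bigr\}\qquad(i\in\mathbb Z_n),$$
with no other separable pairs. The separable pairs form a cycle of length at least five, whose complete bipartite subgraphs have at most two edges. Hence any $k$ statements of $\overline{\mathcal E}$ make at most $2k$ pairs active.

Fix $k$ such statements, and let $\tau=I(i,i+1|U)\notin\mathcal E$. We distinguish three cases.

- *$c\notin U$.* Then $\mu(i,c,i+1)$ is a countermodel.

- *$c\in U$, and $U$ contains some $j\notin\{i-1,i+2,c\}$.* Place $\mathcal N$ on $(i,i+1,c,j)$. The only separable pair in this list is $\{i,i+1\}$. Both of its statements in $\mathcal E$ have preimage $I(a,b|c)$, whereas $\tau$ has preimage $I(a,b|cd)$.

- *$c\in U\subseteq\{i-1,c\}$.* Choose $t\in\{0,\dots,2k\}$ such that $\{i+t,i+t+1\}$ is inactive. Take the Markov chain on $i,\dots,i+t+1$ in the order
$$i,\ i+2,\ i+4,\ \dots,\ i+5,\ i+3,\ i+1.$$
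For $0\le s<t$, the variable $i+s+2$ lies between $i+s$ and $i+s+1$. So the chain contains the members of $\mathcal E$ on all active pairs. It omits $\tau$, because neither $i-1$ nor $c$ lies on it.

By Lemma 3.4, $\overline{\mathcal E}$ is closed under $\models$. Now apply (1) to $i,i+1,i+2$ with conditioning set $\{c\}$, and sum over $i$. This gives
$$\sum_i\iota(i,i+1|\{i+2,c\})=\sum_i\iota(i,i+1|\{i-1,c\}).$$
All statements on the left lie in $\mathcal E$, so they imply those on the right. The latter do not lie in $\mathcal E$, a contradiction. ∎

Apart from the variable $c$, the cycle of statements on the left is the one used by Sullivant [15].

**Corollary 4.2.** *If a finite complete system derives only implications that $\mathcal A$ derives, then it derives exactly the same implications as $\mathcal A$.*

*Proof.* Every model of $\mathcal A$, and so every Markov chain, is a model of that system. ∎

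Consequently, no finite complete system falsifies strictly more instances than the lattice-exclusion criterion of [8].

## 5 Arbitrary Complete Systems - A Trichotomy

We now drop all soundness assumptions and determine errors that completeness alone forces on a finite system.

### 5.1 Three Alternatives

We begin with a simple lemma.

**Lemma 5.1.** *Let $\mathcal R$ be a complete system that derives neither composition nor intersection. Then every $\kappa_{vw}$ is a model, and there are models $\mathcal N_0,\mathcal N_1$ over $(z,x,y)$ such that*

- *$\mathcal N_0$ contains $I(z,x|\emptyset)$ and $I(z,y|\emptyset)$, but not $I(z,x|y)$;*
- *$\mathcal N_1$ contains $I(z,x|y)$ and $I(z,y|x)$, but not $I(z,x|\emptyset)$.*

*Proof.* Lemma 3.2 gives models that contain the listed statements and omit $I(z,xy|\emptyset)$. By contraction, they omit the stated statements as well. Mapping $z$ to $v$ and both $x,y$ to $w$ places either model as $\kappa_{vw}$. ∎

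We can now prove the main result.

**Theorem 5.2.** *Every finite complete system derives composition, intersection, or free contraction.*

*Proof.* Let $\mathcal R$ be finite and complete, and suppose that it derives neither composition nor intersection. Let $\mathcal N$ be a model over $(x,a,b,c,d,e)$ that contains $I(x,a|bcd)$ and $I(x,b|ce)$. By Lemma 3.2, it suffices to show that $\mathcal N$ contains $I(x,a|cd)$ and $I(x,b|ace)$.

*The construction.* Let $m=2k+2$, $n=2m+2$, and $S=\mathbb Z_n\cup\{u_0,u_1,c\}$. For $i\in\mathbb Z_n$, put
$$R_i=\{i+1,\dots,i+m\},\qquad L_i=\{i-m,\dots,i-1\},$$
and let $O_i$ be the set of elements of $\mathbb Z_n$ whose parity is opposite to that of $i$. Put $(a_i,b_i)=(u_0,u_1)$ for even $i$, and $(a_i,b_i)=(u_1,u_0)$ for odd $i$.

The separable pairs are $\{i,a_i\}$ and $\{i,b_i\}$. A set $U$ belongs to $\mathcal E(i,a_i)$ or $\mathcal E(i,b_i)$ exactly when it meets the three conditions in the corresponding column:

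$$
\begin{array}{c|l|l}
&\mathcal E(i,a_i)&\mathcal E(i,b_i)\\\hline
(\alpha)&c\in U&c\in U\\
(\beta)&U\cap O_i=R_i\cap O_i&U\cap O_i=L_i\cap O_i\\
(\gamma)&b_i\in U\ \text{ or }\ I(x,a|cd)\in\mathcal N&a_i\notin U\ \text{ or }\ I(x,b|ace)\in\mathcal N
\end{array}
$$

*Few indices are active.* Let $I(A,B|C)\in\overline{\mathcal E}$ be nontrivial. Up to symmetry, $A\subseteq\{u_0,u_1\}$ and $B\subseteq\mathbb Z_n$. We claim that $|B|=1$.

Suppose that $i,j\in B$ are distinct, and let $u\in A$. Both $C$ and $Cj$ lie in $\mathcal E(i,u)$, so $(\beta)$ gives $j\notin O_i$. Hence $O_j=O_i$ and $(a_j,b_j)=(a_i,b_i)$. Since $C$ also lies in $\mathcal E(j,u)$, condition $(\beta)$ gives $R_i\cap O_i=R_j\cap O_i$ or $L_i\cap O_i=L_j\cap O_i$. This is impossible: in either case the two sides are different arcs of length $k+1$ in the cycle $O_i$ of length $2k+3$.

Thus, for any $k$ statements of $\overline{\mathcal E}$, at most $k$ elements of $\mathbb Z_n$ occur in active pairs.

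*Countermodels.* Fix $k$ such statements. Non-separable pairs are handled by Lemma 5.1. So let $\tau=I(i,u|U)\notin\mathcal E$ with $u\in\{u_0,u_1\}$. There are three cases.

- *$(\alpha)$ fails.* Place $\mathcal N_1$ on $(u,i,c)$. The only separable pair in this list is $\{i,u\}$, and every set in $\mathcal E(i,u)$ contains $c$. So this placement is a countermodel.

- *$(\beta)$ fails at some $j\in O_i$.* Let $\varepsilon=1$ if the sets in $\mathcal E(i,u)$ must contain $j$, and let $\varepsilon=0$ if they must avoid it. We have $(a_j,b_j)=(b_i,a_i)$. Moreover, $j\in R_i$ is equivalent to $i\in L_j$, and $j\in L_i$ is equivalent to $i\in R_j$. Hence the sets in $\mathcal E(j,u)$ contain $i$ if $\varepsilon=1$ and avoid $i$ if $\varepsilon=0$. The pair $\{i,j\}$ is not separable. Therefore $\mathcal N_\varepsilon$, placed on $(u,i,j)$, contains all of $\mathcal E$ and omits $\tau$.

- *Only $(\gamma)$ fails.* The sets $R_i\cap O_i$ and $L_i\cap O_i$ are disjoint and have $k+1$ elements each. Choose $d'$ in the first and $e'$ in the second, neither occurring in an active pair. Place $\mathcal N$ on $(i,a_i,b_i,c,d',e')$. The only pairs in this list that can be active are $\{i,a_i\}$ and $\{i,b_i\}$. By $(\alpha)$ and $(\beta)$, a member of $\mathcal E$ on one of these pairs has as its preimage one of
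$$I(x,a|bcd),\qquad I(x,b|ce),\qquad I(x,a|cd),\qquad I(x,b|ace).$$
The first two lie in $\mathcal N$ by assumption. By $(\gamma)$, each of the last two occurs only if it lies in $\mathcal N$. Since $\tau$ fails $(\gamma)$, its preimage is one of the last two and does not lie in $\mathcal N$.

By Lemma 3.4, $\overline{\mathcal E}$ is closed under $\models$.

*A valid implication.* Given a measure, put $g(U)=\iota(u_0,u_1|Uc)$ for $U\subseteq\mathbb Z_n$. Then
$$\sum_i\bigl(g(R_i\cup\{i\})-g(R_i)\bigr)=\sum_i\bigl(g(L_i\cup\{i\})-g(L_i)\bigr),$$
because each side is the sum of $g$ over all arcs of length $m+1$ minus its sum over all arcs of length $m$. By (1), the $i$-th term on the left equals $\iota(i,a_i|b_iR_ic)-\iota(i,a_i|R_ic)$. The $i$-th term on the right equals $\iota(i,b_i|a_iL_ic)-\iota(i,b_i|L_ic)$. Hence
$$\sum_i\bigl(\iota(i,a_i|b_iR_ic)+\iota(i,b_i|L_ic)\bigr)=\sum_i\bigl(\iota(i,a_i|R_ic)+\iota(i,b_i|a_iL_ic)\bigr).$$

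All statements on the left belong to $\mathcal E$. They imply those on the right, which therefore belong to $\mathcal E$ too. By $(\gamma)$, $\mathcal N$ contains both $I(x,a|cd)$ and $I(x,b|ace)$. ∎

### 5.2 An Unavoidable Fallacy

The three alternatives have an invalid consequence in common. Let $\mathcal W$ be the measure on $(a,b,d,e)$ in which $d,e$ are independent fair bits and $a=b=d\oplus e$.

**Theorem 5.3.** *Every finite complete system derives the rule* (F), *which $\mathcal W$ violates. Hence no finite complete system is sound for $\mathcal W$.*

*Proof.* The measure $\mathcal W$ satisfies $I(a,d|\emptyset)$, $I(a,e|\emptyset)$, $I(a,b|de)$, and $I(a,de|b)$, but not $I(a,b|\emptyset)$.

A complete system derives the semi-graphoid rules, so we need only treat the alternatives of Theorem 5.2.

- Composition gives $I(A,DE|\emptyset)$. Contraction with $I(A,B|DE)$ then gives $I(A,BDE|\emptyset)$.
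- Intersection, applied to $I(A,B|DE)$ and $I(A,DE|B)$, gives $I(A,BDE|\emptyset)$.
- Free contraction, applied to $I(A,B|DE)$ and $I(A,D|\emptyset)$, gives $I(A,B|E)$. Contraction with $I(A,E|\emptyset)$ then gives $I(A,BE|\emptyset)$.

In each case, decomposition yields $I(A,B|\emptyset)$. ∎

Our rules, like those of $\mathcal A$, have no side conditions, and Corollary 4.2 and Theorem 5.3 depend on this. A condition such as $|S|>100$ could switch a rule off on small sets of variables and so postpone any given error. The next corollary shows that $\mathcal W$ still causes an error on large sets, even if a rule may be an arbitrary relation among statements, as in Studený [13].

**Corollary 5.4.** *Let $|S|\ge4k+9$. Consider any set of inferences over $S$, each with at most $k$ antecedents, from which all valid implications over $S$ can be derived. Then one of these inferences is violated by a placement of $\mathcal W$.*

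*Proof.* Otherwise, all placements of $\mathcal W$ into $S$ are closed under the inferences. The proof of Theorem 5.3 shows that $\mathcal W$ violates composition, intersection, and free contraction. We may thus take $\mathcal N_0$, $\mathcal N_1$, $\kappa_{vw}$, and $\mathcal N$ to be placements of $\mathcal W$, with $I(x,a|cd)\notin\mathcal N$.

The proof of Theorem 5.2 uses $4k+9$ variables and no countermodels other than placements of these four structures. Put any further variables in no separable pair, and leave them unconstrained in conditioning sets. That proof then gives $I(x,a|cd)\in\mathcal N$, a contradiction. ∎

## 6 Three Variables - Soundness and Completeness of $\mathcal B$

In this section we show that the results of Section 5 are sharp. Let $\mathcal B$ consist of the semi-graphoid rules, free contraction, and interpolation.

**Theorem 6.1.** *System $\mathcal B$ is complete, and it is sound for every measure on three variables. Hence no invalid implication on three variables is derivable in all finite complete systems.*

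*Proof.* For soundness, let $|S|=3$. In an instance of free contraction in which $X$, $A$, or $B$ is empty, each consequent is trivial or an antecedent. Otherwise $C=D=E=\emptyset$, and the instance follows from the semi-graphoid rules. In a nontrivial instance of interpolation, at most one variable lies outside $AB$, so the consequent equals one of the antecedents.

For completeness, let $\mathcal J$ be a model of $\mathcal B$, and let $I(a,b|U)\notin\mathcal J$ be elementary. It suffices to find a measure that satisfies $\mathcal J$ and violates this statement. By interpolation, $\{V : I(a,b|V)\in\mathcal J\}$ is empty or an interval $[U_0,U_1]$. If it is empty, take $\kappa_{ab}$. Otherwise, one of two cases occurs.

- *There is $w\in U_0-U$.* Take $\kappa_{abw}$. It violates $I(a,b|U)$ and satisfies all elementary statements of $\mathcal J$ on the pair $ab$. Suppose that it violates some $I(a,w|V)\in\mathcal J$, so that $b\notin V$. Free contraction, applied to $I(a,b|U_0)$ and $I(a,w|V)$, gives $I(a,b|U_0-w)\in\mathcal J$, a contradiction. The pair $bw$ is symmetric.

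- *There is $w\in U-U_1$.* Take $\pi_{abw}$. It too violates $I(a,b|U)$ and satisfies all elementary statements of $\mathcal J$ on the pair $ab$. Suppose that it violates some $I(a,w|V)\in\mathcal J$, so that $b\in V$. Free contraction, applied to $I(a,w|V)$ and $I(a,b|U_1)$, gives $I(a,b|U_1w)\in\mathcal J$, a contradiction. Again $bw$ is symmetric. ∎

A third complete system is obtained by duality. Call a rule *contextual* if one of its letters occurs in the conditioning set of each of its statements. All rules of $\mathcal A$ and $\mathcal B$ are contextual, with letter $C$.

The *dual* of $I(A,B|C)$ is $I(A,B|S-ABC)$. Let $\mathcal A^*$ arise from $\mathcal A$ by replacing each conditioning set with $C$ together with the letters of the rule that are absent from that statement. The instances of $\mathcal A^*$ are then exactly the duals of the instances of $\mathcal A$. Its models are *descending* in the sense of Matúš [5].

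Since $\pi_T$ violates a statement exactly when $\kappa_T$ violates its dual, Theorem 2.3 shows that $\mathcal A^*$ is complete and is sound for every $\pi_T$.

**Example 6.2.** Each alternative of Theorem 5.2 occurs alone. On three variables, $\kappa_T$ violates intersection and $\pi_T$ violates composition. On $T=\{x,a,b,e\}$, both measures satisfy $I(x,a|b)$ and $I(x,b|e)$. The first omits $I(x,a|\emptyset)$ and the second omits $I(x,b|ae)$, so both violate free contraction. Hence, among the three alternatives, $\mathcal A$ derives only composition, $\mathcal A^*$ only intersection, and $\mathcal B$ only free contraction.

## 7 Matroids - A Complete Classification

We next show that, for matroids, these three systems account for everything a finite complete system of contextual rules can do.

A matroid with rank function $r$ defines the structure of all $I(A,B|C)$ with $r(AC)+r(BC)=r(ABC)+r(C)$ (Matúš [6]). The uniform matroids $U_{1,n}$ and $U_{n-1,n}$ define $\kappa_T$ and $\pi_T$ with $|T|=n$. The structure of a direct sum is the intersection of the placements of the structures of its summands.

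**Theorem 7.1.** *Let $\mathcal M$ be a class of matroids. Some finite complete system of contextual rules is sound for all members of $\mathcal M$ if and only if one of the following holds:*

1. *all connected components of members of $\mathcal M$ have rank at most one;*
2. *all of them have corank at most one; or*
3. *all of them have at most three elements.*

*In these cases one may take $\mathcal A$, $\mathcal A^*$, and $\mathcal B$, respectively.*

*Proof.* Sufficiency follows from Lemma 3.2, Theorem 2.3 and its dual, and Theorem 6.1. Components with one element satisfy every statement.

For necessity, let $\mathcal R$ be such a system. Deleting an element of a matroid is a placement. Contracting an element $e$ turns a structure $\mathcal J$ into $\{I(A,B|C) : I(A,B|Ce)\in\mathcal J\}$. This operation preserves models, because $e$ can be added to the context letter of any instance. So all minors of members of $\mathcal M$ are models. Suppose that (1), (2), and (3) all fail.

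A connected matroid of rank at least two has two non-parallel elements. They lie in a common circuit, which has at least three elements, so $U_{2,3}$ is a minor. Hence $\mathcal R$ does not derive composition. Dually, $U_{1,3}$ is a model, and $\mathcal R$ does not derive intersection.

By a theorem of Tutte, for each element of a connected matroid, either its deletion or its contraction is connected (Oxley [9, Theorem 4.3.1]). So some connected matroid on exactly four elements is a model. It is $U_{1,4}$, $U_{3,4}$, $U_{2,4}$, or a triangle with one edge doubled.

The first two violate free contraction by Example 6.2. In the last two, name the elements $x,a,b,d$, with $x,a$ the parallel pair if there is one. Then $I(x,a|bd)$ and $I(x,b|\emptyset)$ hold while $I(x,a|d)$ fails. So $\mathcal R$ does not derive free contraction either, contradicting Theorem 5.2. ∎

## 8 Bayesian Networks - A Single Obstruction

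The measure $\mathcal W$ has functional dependencies. We now show that a graphical model, which satisfies both composition and intersection, can be an obstruction as well.

Let $\mu^*(v_1,\dots,v_r)$ be the dual of the Markov chain. The elementary statements it omits are the $I(v_s,v_t|U)$, $s<t$, for which $U$ contains all of $v_{s+1},\dots,v_{t-1}$.

**Theorem 8.1.** *No finite complete system is sound for the d-separation structure of the network*
$$1\to2\to3\to4\to5\leftarrow6\to7\leftarrow8\to9\leftarrow10.$$

*Proof.* Suppose that $\mathcal R$ is such a system. The structure restricts to $\mu(1,2,3,4,5)$ and to $\mu^*(4,5,7,9,10)$. By Lemma 3.2, all chains and dual chains on at most five variables are models.

Let $m=2k+1$, $n=2m+1$, and $S=\mathbb Z_n\cup\{a\}$. Define the arcs $R_i$ and $L_i$ of length $m$ as in Section 5, and put
$$\mathcal E=\{I(a,i|R_i) : i\in\mathbb Z_n\}.$$
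A nontrivial statement that is not elementary has two parts on the same pair, so it is not in $\overline{\mathcal E}$. Hence, given $k$ statements of $\overline{\mathcal E}$, the set $K$ of indices $i$ with $\{a,i\}$ active has at most $k$ elements.

By rotational symmetry, it suffices to find a countermodel for $\tau=I(a,0|U)$ with $U\ne R_0$. Consider sequences of distinct elements $0=y_0,y_1,\dots,y_r$ of $\mathbb Z_n$ with $1\le r\le3$ and $y_r\notin K$.

- Call the sequence *forward* if $y_{t+1}\in R_{y_t}-U$ for all $t<r$. Then $\mu(y_0,\dots,y_r,a)$ is a countermodel.
- Call it *backward* if $y_{t+1}\in L_{y_t}\cap U$ for all $t<r$. Then $\mu^*(y_0,\dots,y_r,a)$ is a countermodel.

In both cases, the variable $y_{t+1}$ ensures that $I(a,y_t|R_{y_t})$ holds, and the condition on $U$ ensures that $\tau$ fails.

We show that such a sequence exists. If there is none with $r=1$, then
$$R_0-K\subseteq U\qquad\text{and}\qquad(L_0-K)\cap U=\emptyset.$$
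In particular, $U\ne L_0$. For $1\le i,j\le m$, we have $-j\in R_i$ exactly when $i+j>m$. These pairs $\{i,-j\}$ form a connected bipartite graph with sides $R_0$ and $L_0$. Since $U$ is neither side, some such pair lies entirely outside or entirely inside $U$.

Suppose that it lies outside. We have $|R_i\cap L_0|=i$ and $|R_{-j}\cap L_0|=j-1$, and $i+j-1>2k$. So one of these two sets contains an element $y\notin K$, and then $y\notin U$. Thus $(0,i,y)$ or $(0,i,-j,y)$ is forward.

Suppose that it lies inside. We have $|L_{-j}\cap R_0|=j$ and $|L_i\cap R_0|=i-1$. In the same way, we obtain a backward sequence $(0,-j,y)$ or $(0,-j,i,y)$.

By Lemma 3.4, $\overline{\mathcal E}$ is closed under $\models$. However, summing $\iota(a,\cdot\,|\emptyset)$ over arcs as in Section 5 gives
$$\sum_i\iota(a,i|R_i)=\sum_i\iota(a,i|L_i).$$
Hence $\mathcal E\models I(a,0|L_0)$, a contradiction. ∎

**Remark 8.2.** The structure in Theorem 8.1 is that of a regular Gaussian measure (Meek [7]). The proof needs completeness only for the semi-graphoid rules and for the last displayed identity, and these hold for regular Gaussians too. So every finite system that is complete for regular Gaussian implication fails for this one Gaussian measure. This strengthens the non-axiomatizability theorem of Sullivant [15] and Šimeček [11].

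## 9 Conclusion and Future Work

Finite sound systems can together reach every valid implication, but finite complete systems cannot together exclude every invalid one. They all derive the rule (F), and four variables is the least size at which this can happen. Among them, $\mathcal A$ is the weakest one that is sound for Markov chains, so its errors can be exchanged for others but cannot simply be removed.

Several questions remain open. We have not classified the finite complete systems that, like $\mathcal A$, admit no improvement, and we do not claim that $\mathcal B$ is one of them. We also do not know whether it is decidable that a given finite system is complete, or that a given implication is derivable in all finite complete systems.
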